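# Near Neighbor Search under Submodular Hamming Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A polymatroid function $f$ on $n$ elements defines a distance between binary codes, namely the value of $f$ on the bits where they disagree. Bilmes and Bai proposed learning a deep submodular function (DSF) for this purpose, as a less rigid replacement for the Hamming distance in hashing. This is useful for retrieval only if the codes can still be searched quickly. We show that they can, for every polymatroid function given by a value oracle, and hence for monotone DSFs of any depth. For every $c>2$, the $c$-approximate near neighbor problem on $N$ codes admits the entire time–space trade-off known for the Hamming distance at approximation $c/2$. For example, the query exponent is $1/(c-1)$ with space exponent $1+1/(c-1)$, and it is $4(c-1)/c^2$ with almost linear space and preprocessing. We also show that the factor of two is necessary for data-dependent search trees with short tests. For the rank function of a Reed–Muller code, no such tree improves any point of the trade-off, and when $c\le2$, trees of polynomial size need $N^{1-o(1)}$ query time. Underlying these results is a geometric fact: submodular Hamming metrics can be polynomially far from $\ell_1$, yet all of them embed into $\ell_1$ with average distortion two, and two is optimal. Lastly, we deduce that the worst-case distortion of submodular hashing on $N$-point metrics is $\Theta(\log N)$, however many bits and layers are used.

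**Contents.** 1 Introduction · 2 Background and Motivation · 3 Relevant Properties and Special Cases · 4 Every Submodular Hamming Metric Can Be Searched Quickly · 5 The Factor of Two Cannot Be Removed · 6 Applications in Machine Learning and Data Science · 7 Conclusions and Future Work

## 1 Introduction

Submodular functions model redundancy, since the contribution of an item is discounted by the items already present. The same discounting is natural in a distance. When objects are described by binary features, disagreements on closely related features should count for less than disagreements on unrelated ones. Gillenwater et al. [18] formalized this as the *submodular Hamming metric* $d_f(x,y)=f(x\triangle y)$, where $x\triangle y$ is the set of bits on which $x$ and $y$ differ.

Bilmes and Bai [12, Section 7.4] proposed learning a deep submodular function $f$ together with a hash function, so that $d_f$ on the codes reproduces the distances in a data set. The proposal raises two questions. A main reason to use binary codes is fast nearest neighbor search, so does fast search survive when the Hamming distance is replaced by $d_f$? And how much better can the resulting codes represent distances?

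Earlier work gives only weak answers to the first question. Re-encoding $d_f$ as an ordinary Hamming distance can lose a factor polynomial in the code length $n$ (Section 2.2). Since $d_f$ is the restriction of a norm, the results of Andoni et al. on general norms apply. They give approximation $O(\log n)$ in the cell-probe model [2], and $n^{o(1)}$ with efficient queries [3], both after exponential preprocessing. The much stronger results for symmetric norms [4] require invariance under permutations of the bits. Berman and Blaschko [11] studied the relation between submodularity and data-independent locality sensitive hashing. To our knowledge, no constant approximation with sublinear query time and polynomial space was known for general $f$, or for DSFs of unbounded depth.

In this paper, we obtain such an approximation and determine the best exponents for search trees. Let $c>2$, and let $\rho_u,\rho_q\ge0$ satisfy
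$$
c\sqrt{\rho_q}+(c-2)\sqrt{\rho_u}\ \ge\ 2\sqrt{c-1}. \tag{1}
$$
For every polymatroid function $f$, we solve the $c$-approximate near neighbor problem on $N$ points with space and preprocessing time $N^{1+\rho_u+\epsilon}\operatorname{poly}(n)$ and query time $N^{\rho_q+\epsilon}\operatorname{poly}(n)$ (Theorem 4.3). Equation (1) is exactly the optimal hashing trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [1] for the Hamming distance at approximation $c/2$. Allowing an arbitrary polymatroid function therefore costs a factor of two in the approximation, and a polynomial factor in $n$.

We then show that the factor of two must be paid. For an explicit binary matroid, Equation (1) is necessary in a model of data-dependent search trees that contains our data structure. In the same model, polynomial space and a query exponent below one are incompatible when $c\le 2$ (Theorem 5.3).

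The geometry behind the data structure also answers the second question in the worst case. Every $d_f$ embeds into $\ell_1$ with average distortion two (Theorem 3.1). As a result, expanders need distortion $\Omega(\log N)$ under every submodular hashing scheme, as they do under ordinary hashing (Corollary 6.1).

The closest methods are those of [2] and of Kush, Nikolov and Tang [20], which derive search structures from nonlinear spectral gaps and from average distortion [27]. Those reductions lose at least a constant factor in the approximation. To reach Equation (1), we construct an embedding that is centered on the data and obeys a pointwise lower bound at every possible query (Theorem 3.4). Other borrowed ideas are credited where they are used.

## 2 Background and Motivation

### 2.1 Polymatroid Functions and Near Neighbors

Let $V$ be a ground set of size $n$. A *polymatroid function* is a normalized, monotone non-decreasing, submodular function $f:2^V\to\mathbb R_+$. We write $f(v\mid A)=f(A\cup\{v\})-f(A)$ and $w(A)=\sum_{v\in A}w_v$, and we identify subsets of $V$ with points of $\{0,1\}^V$. Distinct points may be at distance zero under $d_f$. A DSF is built from non-negative modular functions by repeatedly taking non-negative sums and applying normalized non-decreasing concave functions. These operations preserve polymatroid functions [12, Theorem 5.4]. The final modular term of [12] is also allowed, provided the function remains monotone.

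The *base polytope* and the *Lovász extension* of $f$ are
$$
B_f=\{w\in\mathbb R^V_+ : w(A)\le f(A)\ \forall A,\ \ w(V)=f(V)\},\qquad \breve f(a)=\max_{w\in B_f}\langle a,w\rangle .
$$
We use the following standard facts [7, 17].

- **(F1)** If $V$ is listed in non-increasing order of $a$, then the *greedy vector* $w_v=f(v\mid\text{predecessors of }v)$ attains the maximum.
- **(F2)** The function $\breve f$ is monotone, subadditive and positively homogeneous, and $\breve f(\mathbf 1_A)=f(A)$.
- **(F3)** We have $\breve f(a\wedge b)+\breve f(a\vee b)\le\breve f(a)+\breve f(b)$, where the minimum and maximum are coordinatewise.
- **(F4)** The Euclidean projection $\Pi(y)$ of $y$ onto $B_f$ can be computed with $\operatorname{poly}(n)$ arithmetic operations and evaluations of $f$.

In the *$(c,r)$-near neighbor problem*, we preprocess a set $P\subseteq\{0,1\}^V$ of $N$ points. Given a query $q$ within distance $r$ of some point of $P$, we must report a point of $P$ within distance $cr$. Each fixed query must be answered correctly with probability at least $2/3$. Our running times count real arithmetic operations, square roots and evaluations of $f$. Unmarked norms are Euclidean.

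### 2.2 A Fixed Embedding Is Not Enough

One might hope to re-encode the points so that $d_f$ becomes an ordinary Hamming distance. Say that $d_f$ *embeds with distortion $K$* if some map $F$ into Euclidean space satisfies
$$\|F(x)-F(y)\|^2\le d_f(x,y)\le K\|F(x)-F(y)\|^2\qquad\text{for all }x,y.$$
Finite $\ell_1$ metrics are squared Euclidean, so this covers all such re-encodings.

The hope fails already for the DSF $\hat f_k$ that Bilmes and Bai use to separate depths [12, Section 6.2]. Its ground set consists of the leaves of a complete ternary tree of depth $k$. A leaf has value one if it is selected and zero otherwise. A node whose children have values $s_1,s_2,s_3$ has value $\frac12\min(s_1+s_2+s_3,2)$, and $\hat f_k$ is the value at the root.

**Proposition 2.1 (Worst-Case Distortion).** *Some submodular Hamming metrics need distortion $\Omega(n^{1/3}/\log^2n)$. The metric of $\hat f_k$ needs distortion at least $\sqrt{k/40}$.*

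*Proof.* Given an embedding $F$, let $x$ be uniform. Parseval's identity gives
$$
h(A):=\mathbb E\,\|F(x)-F(x\oplus \mathbf 1_A)\|^2=\sum_{S:\,|S\cap A|\text{ odd}}4\|\widehat F(S)\|^2,\qquad h\le f\le Kh .
$$
Let $g(A)$ be the average of $h$ over the subsets of $A$. Then $g(A)=\sum_{S\cap A\ne\emptyset}c_S$ with $c_S=2\|\widehat F(S)\|^2$, so $g$ is a coverage function. The corresponding average of $f$ lies between $f(A)/2$ and $f(A)$, and hence $g\le f\le2Kg$. There are polymatroid functions that no coverage function approximates within $o(n^{1/3}/\log^2n)$ (see [15], which combines [8] and [9]). This proves the first claim.

Now let $f=\hat f_k$. If a node $a$ has depth $j$, its leaf set $V_a$ has value $2^{-j}$. Grow a random binary subtree from $a$ by keeping two uniformly chosen children of each kept node, and let $p_a(S)$ be the probability that its leaves meet $S$. Give mass $(2/3)^jc_S$ to each pair $(a,S)$ such that $a$ has depth $j$ and $V_a\cap S\neq\emptyset$. The total mass at depth $j$ is $(2/3)^j\sum_a g(V_a)\le1$. Hence the integrals $M_j$ of $p_a(S)$ and $E_j$ of $p_a(S)^2$ satisfy $M_j^2\le E_j\le M_j\le1$. Binary subtrees grown from the root have value one, so $M_0\ge1/(2K)$.

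If the children of $a$ have probabilities $p_1,p_2,p_3$, then $p_a\le\frac23\sum_ip_i$ and
$$
\tfrac23\sum_i p_i-p_a=\tfrac16\Big(\big(\sum_i p_i\big)^2-\sum_i p_i^2\Big)\ \ge\ \tfrac38p_a^2-\tfrac16\sum_i p_i^2 .
$$
Thus $M_{j+1}\ge M_j$ and $M_{j+1}-M_j\ge\frac38E_j-\frac14E_{j+1}$. Summing over $j<k$ gives $k/(2K)^2\le\sum_{j<k}E_j\le10$. ∎

Our embeddings will therefore depend on the data.

## 3 Relevant Properties and Special Cases

We attach to each code $x$ a base $w(x)\in B_f$, which acts as a system of bit weights chosen by $x$. Submodularity will force nearby codes to choose nearly the same weights. Section 3.1 treats greedy vectors, where the idea is easiest to see. Sections 3.2 and 3.3 develop the form needed for search.

### 3.1 The Greedy Case and Average Distortion

The following construction lists the most unusual bits of each code first. The monotonicity of greedy vectors on which it relies is familiar from cost sharing [23].

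**Theorem 3.1 (Average Distortion Two).** *Let $f$ be a polymatroid function, and let $X,X'$ be independent samples from a distribution on $\{0,1\}^V$. There is a map $F:\{0,1\}^V\to\mathbb R^{2n}$ such that*
$$
\|F(x)-F(y)\|_1\le d_f(x,y)\ \ \text{for all }x,y,\qquad \mathbb E\|F(X)-F(X')\|_1\ge\tfrac12\,\mathbb E\, d_f(X,X').
$$

*Proof.* Let $\delta_v(x)=\Pr[X_v\ne x_v]$. Let $w(x)$ be the greedy vector for $\delta(x)$, with ties broken by a fixed order of $V$. Index $\mathbb R^{2n}$ by $V\times\{0,1\}$, and let $F(x)$ have entry $w_v(x)/2$ at $(v,x_v)$ and zeros elsewhere. With $D=x\triangle y$,
$$
\|F(x)-F(y)\|_1=f(V)-\sum_{v\notin D}\min\big(w_v(x),w_v(y)\big). \tag{2}
$$
The elements outside $D$ appear in the same relative order for $x$ and for $y$. For $v\notin D$, let $A_v$ be the set of those elements that precede $v$. By submodularity, both $w_v(x)$ and $w_v(y)$ are at least $f(v\mid D\cup A_v)$. These gains sum to $f(V)-f(D)$, which proves the upper bound.

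The right side of Equation (2) is at least $\sum_{v\in D}w_v(x)$. Hence
$$\mathbb E\|F(x)-F(X')\|_1\ge\langle\delta(x),w(x)\rangle=\breve f(\delta(x)).$$
Finally, $\delta_v(x)+\delta_v(y)=1$ for $v\in D$. So (F2) gives $d_f(x,y)\le\breve f(\delta(x))+\breve f(\delta(y))$, and averaging completes the proof. ∎

**Corollary 3.2 (Spectral Gap Inequality).** *Let $X,Y$ be identically distributed random points, and let $\lambda\le 1$. Suppose that $\mathbb E[\varphi(X)\varphi(Y)]\le\lambda\,\mathbb E[\varphi(X)^2]$ for every real function $\varphi$ with $\mathbb E\varphi(X)=0$. Then, with $X'$ an independent copy of $X$, every polymatroid function satisfies*
$$
\mathbb E\,d_f(X,Y)\ \ge\ \tfrac12(1-\lambda)\,\mathbb E\,d_f(X,X').
$$

*Proof.* The hypothesis gives $\mathbb E(\varphi(X)-\varphi(Y))^2\ge(1-\lambda)\mathbb E(\varphi(X)-\varphi(X'))^2$ for every $\varphi$. The metric $\|F(x)-F(y)\|_1$ of Theorem 3.1 is a sum of such squared differences. ∎

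### 3.2 Projections onto the Base Polytope

Greedy vectors change abruptly with the priorities that define them. Projections change continuously, and they satisfy the same overlap bound.

**Lemma 3.3 (Stability of Projections).** *If $y,y'\in\mathbb R^V$ agree outside $D$, then*
$$\sum_{v\notin D}\min\big(\Pi(y)_v,\Pi(y')_v\big)\ge f(V)-f(D).$$

*Proof.* Put $w=\Pi(y)$ and $a=y-w$. The optimality condition for a projection says that $w$ maximizes $\langle a,\cdot\rangle$ on $B_f$. Therefore
$$\breve f(a+h)\ge\breve f(a)+\langle h,w\rangle\qquad\text{for all }h. \tag{3}$$
Let $y^*$ agree with $y$ outside $D$ and equal a large constant on $D$. Define $w^*$ and $a^*$ correspondingly. Since $B_f$ is bounded, we may choose the constant so that the entries of $a^*$ on $D$ exceed all entries of $a$, and all entries of $a^*$ outside $D$. By (F1), $\breve f(a^*-t\mathbf 1_D)=\breve f(a^*)-tf(D)$ for small $t>0$. Equation (3) for $(a^*,w^*)$ then gives $w^*(D)\ge f(D)$, so $w^*(D)=f(D)$.

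We claim that $a\le a^*$. Suppose that $s=\max_v(a_v-a^*_v)>0$, and let $S$ be the set where the maximum is attained. Then $S\cap D=\emptyset$, so $w^*_v-w_v=s$ on $S$. For small $t>0$, the vector $b=a^*+(s-t)\mathbf 1_V$ satisfies $a\wedge b=a-t\mathbf 1_S$ and $a\vee b=b+t\mathbf 1_S$. All bases have the same sum, so $w^*$ also maximizes $\langle b,\cdot\rangle$. By (F3) and Equation (3),
$$
\breve f(a)+\breve f(b)\ \ge\ \breve f(a-t\mathbf 1_S)+\breve f(b+t\mathbf 1_S)\ \ge\ \breve f(a)+\breve f(b)+ts|S|,
$$
which is a contradiction.

Thus $\Pi(y)\ge w^*$ outside $D$. If the constant is large enough, the same $y^*$ serves for $y'$. The sum in the statement is therefore at least $w^*(V\setminus D)=f(V)-f(D)$. ∎

### 3.3 Centered Embeddings

We next construct an embedding whose mean on the data is zero, and in which two codes close to the origin must be close to each other. Its coordinates are signed square roots of weighted bases, in the spirit of the generalized Mazur map [24].

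There is a circularity to resolve. The bases depend on the center, while the correct center depends on the bases. For normed spaces, [2] resolves a similar circularity by topological degree, and [20] notes that this argument gives no efficient algorithm. Here each code instead runs the standard lazy projection method of online learning [28], and we recenter after every round.

**Theorem 3.4 (Centered Embedding).** *Let $f$ be a polymatroid function with $f(V)\le1$, let $\mu$ be non-negative weights on $P$, and let $0<\epsilon<1$. There is a map $u:\{0,1\}^V\to\mathbb R^m$, with $m=n\lceil4n/\epsilon^2\rceil$, such that for all $x,y\in\{0,1\}^V$:*

- *(a) $\sum_{p\in P}\mu(p)u(p)=0$ and $\|u(x)\|\le1$;*
- *(b) $\|u(x)-u(y)\|^2\le2d_f(x,y)$;*
- *(c) $d_f(x,y)\le\|u(x)\|^2+\|u(y)\|^2+\epsilon$.*

*The map can be constructed in time $|P|\operatorname{poly}(n/\epsilon)$. It is described by $O(m)$ numbers and can be evaluated in time $\operatorname{poly}(n/\epsilon)$.*

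*Proof.* We divide the argument into four steps.

1. *Construction.* Let $T=\lceil4n/\epsilon^2\rceil$ and $\eta=1/\sqrt{nT}$. In round $t=1,\dots,T$, define for every code $x$
$$w^t(x)=\Pi\Big(\eta\sum_{s<t}\ell^s(x)\Big),$$
where the vectors $\ell^s(x)$ come from the earlier rounds. For each $v$, choose $\theta^t_v\in[0,\pi/2]$ such that
$$
\cos\theta^t_v\sum_{p:\,p_v=1}\mu(p)\sqrt{w^t_v(p)}\;=\;\sin\theta^t_v\sum_{p:\,p_v=0}\mu(p)\sqrt{w^t_v(p)} . \tag{4}
$$
Let $\sigma^t_v(x)$ be $\cos\theta^t_v$ if $x_v=1$, and $-\sin\theta^t_v$ if $x_v=0$. Set
$$
\ell^t_v(x)=\sigma^t_v(x)^2,\qquad u^t_v(x)=\sigma^t_v(x)\sqrt{w^t_v(x)},\qquad u=T^{-1/2}(u^1,\dots,u^T).
$$
Only the sines and cosines need to be stored. The running times follow from (F4).

2. *Property (a).* Equation (4) centers each coordinate. Also $\|u^t(x)\|^2=\langle\ell^t(x),w^t(x)\rangle\le f(V)\le1$.

3. *Property (b).* Fix $t$, and write $D=x\triangle y$, $w=w^t(x)$ and $w'=w^t(y)$. For $v\notin D$, the two values of $\sigma^t_v$ coincide, so
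$$(u^t_v(x)-u^t_v(y))^2\le\big(\sqrt{w_v}-\sqrt{w'_v}\big)^2\le w_v+w'_v-2\min(w_v,w'_v).$$
For $v\in D$, the Cauchy–Schwarz inequality bounds the same square by $w_v+w'_v$. The vectors $\ell^s(x)$ and $\ell^s(y)$ agree outside $D$, so Lemma 3.3 applies. It gives
$$\|u^t(x)-u^t(y)\|^2\le2f(V)-2\big(f(V)-f(D)\big)=2f(D).$$

4. *Property (c).* Let $\Phi(z)=\max_{w\in B_f}\big(\langle z,w\rangle-\frac12\|w\|^2\big)$. Its gradient is the $1$-Lipschitz map $\Pi$, so $\Phi(z+h)\le\Phi(z)+\langle h,\Pi(z)\rangle+\frac12\|h\|^2$. Moreover, $\Phi(0)\le0$ and $\Phi\ge\breve f-\frac12$. Put $\bar\ell(x)=\frac1T\sum_t\ell^t(x)$. Summing over the rounds gives
$$
\eta T\,\breve f(\bar\ell(x))-\tfrac12\ \le\ \eta\sum_t\langle\ell^t(x),w^t(x)\rangle+\tfrac12\eta^2nT\ =\ \eta T\|u(x)\|^2+\tfrac12 .
$$
Hence $\breve f(\bar\ell(x))\le\|u(x)\|^2+\epsilon/2$ for every $x$. Since $\cos^2+\sin^2=1$, we have $\mathbf 1_{x\triangle y}\le\bar\ell(x)+\bar\ell(y)$. Now (F2) gives (c). ∎

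## 4 Every Submodular Hamming Metric Can Be Searched Quickly

Throughout this section we fix $f$, a radius $r>0$, and constants $c>2$ and $0<\alpha<1-2/c$. A set $Z$ of data points *answers* $q$ if it contains a point within distance $cr$ of $q$.

### 4.1 Unanswered Queries Are Correlated with Their Neighbors

Property (c) suggests storing the data point of smallest norm. If that point does not answer a query, then the query and its neighbor together have large norm, and property (b) makes the angle between them small. Storing central points in this way resembles the use of pivots in [6]. The next lemma also makes the two norms nearly equal.

**Lemma 4.1 (Answer or Correlate).** *Fix a constant $\epsilon>0$. Given non-negative weights $\mu$ on a non-empty set $P$, we can construct in time $|P|\operatorname{poly}(n)$ a set $Z\subseteq P$ of constant size and a map $U$ from $\{0,1\}^V$ to the unit ball of $\mathbb R^m$, with the following properties.*

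- *(a) $\sum_p\mu(p)U(p)=0$.*
- *(b) If $p\in P$, $d_f(p,q)\le r$, and $Z$ does not answer $q$, then $\|U(p)\|,\|U(q)\|\ge1-\epsilon$ and $\langle U(p),U(q)\rangle\ge\alpha$.*

*The dimension $m=O(n^2)$ does not depend on $P$ or $\mu$. The map can be stored and evaluated at cost $\operatorname{poly}(n)$.*

*Proof.* The function $g=\min(f/(cr),1)$ is a polymatroid function. Choose $\delta\in(0,\frac12)$ so that $\beta:=1-\frac{2}{c(1-\delta)}>\alpha$, and let $J$ be a large constant.

Start with $R_1\equiv1$. For $j=1,\dots,J$, let $u_j$ be the map of Theorem 3.4 for $g$, with accuracy $\delta$ and weights $\mu(p)/\sqrt{R_j(p)}$. Let $z_j$ minimize $\|u_j\|$ over $P$, and put $R_{j+1}(x)=R_j(x)+\|u_j(x)\|^2$. Define $Z=\{z_1,\dots,z_J\}$ and
$$
U(x)=\frac1{\sqrt{C}}\Big(\frac{u_j(x)}{\sqrt{R_j(x)}}\Big)_{j\le J},\qquad C=1+\ln(J+1).
$$
Property (a) holds in each block.

We have $C\|U(x)\|^2=\sum_j(R_{j+1}-R_j)/R_j$, evaluated at $x$. The increments of $R_j$ are at most one. Replacing each denominator by $R_{j+1}$ therefore lowers the sum by at most $\sum_j(1/R_j-1/R_{j+1})\le1$. Comparing both sums with an integral gives
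$$
\ln R_{J+1}(x)\ \le\ C\|U(x)\|^2\ \le\ 1+\ln R_{J+1}(x)\ \le\ C. \tag{5}
$$

Let $p,q$ be as in (b), so that $d_g(p,q)\le1/c$ and $d_g(z_j,q)=1$. Theorem 3.4(c) gives
$$s_j:=\|u_j(p)\|^2+\|u_j(q)\|^2\ge\|u_j(z_j)\|^2+\|u_j(q)\|^2\ge1-\delta.$$
Theorem 3.4(b) then gives
$$2\langle u_j(p),u_j(q)\rangle\ge s_j-2/c\ge\beta s_j\ge\beta/2 .$$
Both vectors lie in the unit ball, so both have norm at least $\beta/4$. By Equation (5), $\|U(p)\|^2$ and $\|U(q)\|^2$ are at least $\ln(1+J\beta^2/16)/C$. By the inequality of arithmetic and geometric means, and another comparison with an integral,
$$
C\langle U(p),U(q)\rangle\ \ge\ \beta\sum_j\frac{s_j}{R_j(p)+R_j(q)}\ \ge\ \beta\ln(1+J/4).
$$
As $J\to\infty$, the lower bound on the norms tends to $1$, and that on the inner product tends to $\beta>\alpha$. ∎

### 4.2 Filters

A filter keeps a small part of the data and admits a small part of the queries, while often keeping a query together with its neighbor. We construct one by randomly reweighting the data in small steps, recomputing the embedding after each step. The reweighting is a discrete form of Eldan's stochastic localization [16].

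Fix angles $\phi_u,\phi_q\ge0$ with $\phi_u+\phi_q=\arccos\alpha$, and put $a=\cos\phi_u$ and $b=\cos\phi_q$. For a constant $0<\epsilon<\alpha^2/8$, define
$$
\tau=96/\epsilon^2,\qquad \Lambda_u=e^{(a^2/2-2\epsilon)\tau},\qquad \Lambda_q=e^{(b^2/2-2\epsilon)\tau},\qquad K=\big\lceil6e^{(1/2+\epsilon)\tau}\big\rceil .
$$

**Lemma 4.2 (Filters).** *For non-empty $P$, we can sample in time $|P|\operatorname{poly}(n)$ two sets $Z,P'\subseteq P$ and a set $W\subseteq\{0,1\}^V$ such that:*

- *(a) $|P'|\le|P|/\Lambda_u$;*
- *(b) $\Pr[q\in W]\le1/\Lambda_q$ for every $q$;*
- *(c) if $p\in P$ and $d_f(p,q)\le r$, then with probability at least $3/K$, either $Z$ answers $q$, or both $p\in P'$ and $q\in W$.*

*The sets $Z$ and $W$ can be stored, and membership in $W$ tested, at cost $\operatorname{poly}(n)$.*

*Proof.*

1. *Construction.* Let $T=\lceil4\tau m/\epsilon^2\rceil$ and $\eta=\sqrt{\tau/T}$, so that $\eta\sqrt m\le\epsilon/2$. Start with $L_0\equiv M_0\equiv1$. At step $t$, apply Lemma 4.1 to the weights $L_{t-1}$, obtaining $U_t$ and $Z_t$. Then draw $\xi_t$ uniformly from $\{-1,1\}^m$ and set
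$$
L_t(p)=L_{t-1}(p)\big(1+a\eta\langle\xi_t,U_t(p)\rangle\big),\qquad
M_t(q)=M_{t-1}(q)\big(1+b\eta\langle\xi_t,U_t(q)\rangle\big).
$$
All factors are positive. Define
$$Z=\bigcup_tZ_t,\qquad P'=\{p:L_T(p)\ge\Lambda_u\},\qquad W=\{q:M_T(q)\ge\Lambda_q\}.$$
The set $W$ is described by the maps $U_t$ and the vectors $\xi_t$.

2. *Properties (a) and (b).* Centering gives $\sum_pL_t(p)=|P|$ for every $t$, which proves (a). We have $\mathbb E\,M_T(q)=1$, so Markov's inequality proves (b).

3. *A change of measure.* Fix $p$ and $q$ as in (c). If one of $Z_1,\dots,Z_t$ answers $q$, let $y_t=0$. Otherwise the angle between $U_t(p)$ and $U_t(q)$ is at most $\phi_u+\phi_q$. In that case, let $y_t$ be a unit vector within angle $\phi_u$ of $U_t(p)$ and within angle $\phi_q$ of $U_t(q)$. The vector $y_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Hence $G=\prod_t(1+\eta\langle\xi_t,y_t\rangle)$ is the density of a probability measure $\Pr'$.

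4. *One step under $\Pr'$.* Condition on the past, let $\|h\|\le1$, and put $X=\eta\langle\xi_t,h\rangle$. Then $|X|\le\epsilon/2$. Odd moments of uniform signs vanish, so $\mathbb E'X=\eta^2\langle y_t,h\rangle$ and $\mathbb E'X^2=\eta^2\|h\|^2$. For $|X|\le\frac12$, we have $|\ln(1+X)-X+X^2/2|\le|X|^3$ and $|\ln(1+X)|\le2|X|$. Consequently
$$
\Big|\mathbb E'\ln(1+X)-\eta^2\big(\langle y_t,h\rangle-\tfrac12\|h\|^2\big)\Big|\le\tfrac\epsilon2\eta^2,\qquad \mathbb E'\ln^2(1+X)\le4\eta^2. \tag{6}
$$

5. *Property (c).* Apply Equation (6) with $h=y_t$, $h=aU_t(p)$ and $h=bU_t(q)$. The conditional means of the increments of $\ln G$ sum to at most $(1+\epsilon)\tau/2$. On any outcome where $Z$ does not answer $q$, those of $\ln L_T(p)$ sum to at least $(a^2-3\epsilon)\tau/2$, and those of $\ln M_T(q)$ sum to at least $(b^2-3\epsilon)\tau/2$.

   Each of these three logarithms differs from its sum of conditional means by a martingale of variance at most $4\tau$. By Chebyshev's inequality, each difference exceeds $\epsilon\tau/2$ in absolute value with probability at most $16/(\epsilon^2\tau)=1/6$. So with $\Pr'$-probability at least $1/2$, the event in (c) holds and $G\le e^{(1/2+\epsilon)\tau}$. Its original probability is therefore at least $\frac12e^{-(1/2+\epsilon)\tau}\ge3/K$. ∎

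### 4.3 The Time–Space Trade-off

Arranging the filters in a tree, as is done with spherical caps in [1], gives our main result.

**Theorem 4.3 (Search under Every Submodular Hamming Metric).** *Let $c>2$ and $\epsilon_0>0$, and let $\rho_u,\rho_q\ge0$ satisfy Equation (1). For every polymatroid function $f$ and every $r>0$, the $(c,r)$-near neighbor problem under $d_f$ has a data structure with*

- *space and preprocessing time $N^{1+\rho_u+\epsilon_0}\operatorname{poly}(n)$,*
- *expected query time $N^{\rho_q+\epsilon_0}\operatorname{poly}(n)$, and*
- *success probability at least $0.9$.*

*The polynomials do not depend on $f$ or $r$.*

*Proof.* The root is assigned the set $P$. A node whose set is non-empty has $K$ children. Each child draws an independent filter $(Z,P',W)$ for its parent's set, stores $Z$ and $W$, and is assigned $P'$. A query examines all children of the current node. At each child it looks for an answer in $Z$, and it recurses into that child if $q\in W$.

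We prove by induction on the size of a node's set that, if the set contains a point $p$ within distance $r$ of $q$, then the search from that node succeeds with probability at least $0.9$. Lemma 4.2(a) gives $|P'|<|P|$. By Lemma 4.2(c) and the induction hypothesis, each child independently leads to success with probability at least $2.7/K$. This includes the case of a singleton, where $P'$ is empty and only the first alternative in (c) can occur. The failure probability is at most $e^{-2.7}<0.1$.

A node at depth $j$ has at most $N\Lambda_u^{-j}$ points, so non-empty sets occur only up to depth $h=\ln N/\ln\Lambda_u$. The number of nodes and the total size of their sets are both $O(K^h)$. By Lemma 4.2(b), any query examines at most $K(K/\Lambda_q)^j$ nodes at depth $j+1$ in expectation, and $O((K/\Lambda_q)^h)$ nodes in total. As $\epsilon\to0$, the two exponents of $N$ satisfy
$$
\frac{\ln K}{\ln\Lambda_u}\to1+\tan^2\phi_u,\qquad
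\frac{\ln(K/\Lambda_q)}{\ln\Lambda_u}\to\frac{\sin^2\phi_q}{\cos^2\phi_u}=\Big(\sqrt{1-\alpha^2}-\alpha\tan\phi_u\Big)^2 .
$$
Take $\phi_u=\min(\arctan\sqrt{\rho_u},\arccos\alpha)$. The first limit is then at most $1+\rho_u$. The second is the square of $\max(0,\sqrt{1-\alpha^2}-\alpha\sqrt{\rho_u})$. At $\alpha=1-2/c$, Equation (1) says that this maximum is at most $\sqrt{\rho_q}$. Choosing $\alpha$ close to $1-2/c$, and then $\epsilon$ small, completes the proof. ∎

**Remark 4.4 (Finite Descriptions).** Given $f$ and $r$, each set $W$ can be described with $\operatorname{poly}(n)$ bits. To see this, round each angle in Theorem 3.4 to accuracy $\kappa$ when it is chosen. Only the centering is affected, and it now holds with error at most $\kappa\sum_p\mu(p)$. In Lemma 4.2, the total weight then grows by a factor of at most $1+\kappa\sqrt J$ in each of the $T$ steps. Taking $\kappa=1/(2T\sqrt J)$ gives $|P'|\le2|P|/\Lambda_u$, which leaves the limits above unchanged.

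## 5 The Factor of Two Cannot Be Removed

### 5.1 The Reed–Muller Matroid Case

We seek a function that assigns only its proportional value to certain sets that look random, and nearly its full value to a truly random half of the ground set. Low-degree polynomials supply both the function and the sets. They serve as a substitute for independent noise in the short code [10]. A matroid built from monomials is also used against pairwise independent distributions in [14].

For an integer $k$, let $V=\mathbb F_2^{k^3}$, so that $n=2^{k^3}$. Let $f_j(A)$ be the dimension of the space of restrictions to $A$ of polynomial functions on $V$ of degree at most $j$. This is the rank function of a binary matroid. Put $j_0=\lfloor k^3/2\rfloor$ and $f=f_{j_0}$. By the central limit theorem,
$$
f_j(V)=\sum_{i\le j}\binom{k^3}{i}=\big(\tfrac12+o(1)\big)n\qquad\text{whenever } |j-j_0|=O(k). \tag{7}
$$

We use the following theorem of Kudekar et al. [19]. Consider Reed–Muller codes of growing length whose rates tend to $R\in(0,1)$, and erase each coordinate independently with a fixed probability less than $1-R$. Then the expected fraction of coordinates not determined by the unerased ones tends to zero.

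**Lemma 5.1 (Noise of Small Rank).** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,\frac12)$. As $k\to\infty$, the following hold.*

- *(a) A uniformly random set $X$ has $f(X)\ge(\frac12-\gamma)n$ with probability $1-e^{-\Omega(n)}$.*
- *(b) There is a random set $H$ with $f(H)\le(\frac{1-\alpha}4+\gamma)n$ with probability $1-o(1)$, such that*
$$\max_{S\subseteq V}\big|\mathbb E(-1)^{|H\cap S|}-\alpha^{|S|}\big|\le e^{-\Omega(2^k)} .$$

*Proof.* For (a), couple $X$ with a set $Y\supseteq X$ that contains each element independently with probability $\frac12+\frac\gamma4$. The difference $f(V)-f(Y)$ is at most the number of coordinates not determined by $Y$. By Equation (7) and [19], $\mathbb Ef(Y)=(\frac12-o(1))n$. Each element changes $f$ by at most one, so $\mathbb Ef(X)\ge(\frac12-\frac\gamma2)n$ for large $k$. The bounded differences inequality now proves (a).

For (b), choose a positive dyadic rational $\kappa$ slightly below $(1-\alpha)/2$, so that the number $\zeta$ defined by $(1-2\kappa)(1-2\zeta)=\alpha$ lies in $(0,\gamma/2)$. Fix $\Gamma\subseteq\mathbb F_2^l$ of density $\kappa$, where $l$ is a constant. Let $g_1,\dots,g_l$ be independent uniformly random polynomials of degree at most $k$, and let
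$$H_1=\{v:(g_1(v),\dots,g_l(v))\in\Gamma\}.$$
Independently, let $H_2$ contain each element with probability $\zeta$, with all choices independent. Put $H=H_1\triangle H_2$.

The dual of the degree-$k$ Reed–Muller code has minimum distance $2^{k+1}$ [22]. So any $2^k$ bits of $H_1$ are independent, each with mean $\kappa$. For $|S|\le2^k$, it follows that $\mathbb E(-1)^{|H\cap S|}=\alpha^{|S|}$. For larger $S$, both quantities are at most $(1-2\zeta)^{2^k}$ in absolute value.

It remains to bound the rank. The indicator of $V\setminus H_1$ has degree at most $lk$. Multiplying it by a polynomial of degree at most $j_0-lk$ gives a polynomial of degree at most $j_0$ that vanishes on $H_1$. These products form a space of dimension $f_{j_0-lk}(V\setminus H_1)$. By the rank–nullity theorem,
$$
f(V)-f(H_1)\ \ge\ f_{j_0-lk}(V\setminus H_1)\ \ge\ |I\setminus H_1|,
$$
where $I$ is a fixed basis of the matroid of $f_{j_0-lk}$. By Equation (7), pairwise independence and Chebyshev's inequality, $|I\setminus H_1|=(\frac{1-\kappa}2+o(1))n$ with probability $1-o(1)$. Hence $f(H)\le f(H_1)+|H_2|\le(\frac\kappa2+\zeta+o(1))n$ with probability $1-o(1)$. ∎

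The pair $(X,X\oplus H)$ satisfies the hypothesis of Corollary 3.2 with $\lambda=\alpha+o(1)$. Letting $k\to\infty$ and then $\gamma\to0$ shows that the constant $\frac12$ in that corollary is optimal. The same is therefore true of Theorem 3.1.

### 5.2 Search Trees Cannot Improve the Trade-off

Our model permits arbitrary preprocessing and data-dependent tests. As in [5], the tests must have short descriptions. Without this restriction, one test could ask whether the query has a neighbor in a given half of the data.

**Definition 5.2 (Search Tree Scheme).** For each $N$, fix a family $\mathcal W$ of subsets of $\{0,1\}^V$, called *tests*, with $\log|\mathcal W|\le N^{o(1)}$. The family may depend on $f$, $c$ and $r$. A *search tree scheme* assigns to each data set, possibly at random, a rooted tree of depth $N^{o(1)}$. Each node holds a test and at most one data point. A query visits the root, and it visits all children of each visited node whose test contains it. It may report any point held at a visited node. The *size* of the scheme is the largest number of nodes. Its *query cost* is the maximum, over data sets and queries, of the expected number of visited nodes.

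When $n=N^{o(1)}$, the structure of Theorem 4.3 is such a scheme by Remark 4.4, with the points of each set $Z$ placed at extra leaves. Hash tables whose hash functions and values have short descriptions are also covered, since a bucket can be located by binary search.

**Theorem 5.3 (Optimality of the Trade-off).** *Let $\rho_u,\rho_q\ge0$. Suppose either that $c>2$ and Equation (1) fails, or that $1<c\le2$ and $\rho_q<1$. Let $f$ be the matroid rank function of Section 5.1 with $k=\lceil2\log_2\log_2N\rceil$, so that $n=N^{o(1)}$. Then there is a radius $r=r(N)$ for which no search tree scheme solves the $(c,r)$-near neighbor problem with size $N^{1+\rho_u+o(1)}$ and query cost $N^{\rho_q+o(1)}$.*

*Proof.* We use hypercontractivity as in [1, 26], with an additional step to handle tests tailored to the data. By the hypothesis, we can choose $\alpha\in(0,1)$ with $\alpha>1-2/c$ and
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}<\sqrt{1-\alpha^2}. \tag{8}$$
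Choose $\gamma>0$ so small that $r=(\frac{1-\alpha}4+\gamma)n$ satisfies $cr<(\frac12-\gamma)n$. Suppose that a scheme with the stated bounds exists, and let $\mathsf S$ be its size and $\mathsf Q$ its query cost.

1. *The instance.* Draw $p_1,\dots,p_N$ independently and uniformly. Choose $i$ uniformly, and let $q=p_i\oplus H$ with $H$ as in Lemma 5.1. For $j\ne i$, the set $q\triangle p_j$ is uniform. Since $n\ge2^k\ge\log_2^2N$, with probability $1-o(1)$ we have $d_f(q,p_i)\le r$ and $d_f(q,p_j)>cr$ for all $j\ne i$. Thus $q$ must visit a node holding $p_i$ with probability at least $2/3-o(1)$.

2. *One region.* For $R\subseteq\{0,1\}^V$, let $\operatorname{vol}(R)=|R|/2^n$ and $h_R(x)=\Pr[x\oplus H\in R]$. Let $T_\alpha$ be the operator that multiplies the Fourier coefficient at $S$ by $\alpha^{|S|}$. By Lemma 5.1(b) and Parseval's identity, $\|h_R-T_\alpha\mathbf 1_R\|_{L^2}\le\delta$, where $\delta=N^{-\omega(1)}$.

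   Fix $t>0$, and put $s=1+t$ and $s'=1+\alpha^2t$. The hypercontractive inequality [25] states that $\|T_\alpha\varphi\|_{L^s}\le\|\varphi\|_{L^{s'}}$ for every $\varphi$. By Markov's inequality, $h_R$ exceeds
$$\vartheta(R):=(2N)^{1/s}\operatorname{vol}(R)^{1/s'}+\delta\sqrt{2N}$$
on at most a $1/N$ fraction of the cube. Call an index $j$ *exceptional for $R$* if $h_R(p_j)>\vartheta(R)$. No index is exceptional for the whole cube.

3. *All regions.* Let $\Delta$ bound the depth, and let $\mathcal R$ consist of all intersections of at most $\Delta+1$ tests. Put $b=\lceil\log_2|\mathcal R|\rceil+5=N^{o(1)}$. A fixed region has at least $b$ exceptional indices with probability at most $\binom NbN^{-b}\le2^{1-b}$. So with probability at least $15/16$, every region in $\mathcal R$ has fewer than $b$. Fix such a data set, and a tree for it.

4. *Charging a success to a node.* For a node $v$, let $R_v$ be the set of queries that visit $v$, and let $R_v^+$ be its intersection with the test at $v$. Let $I_v$ consist of the index held at $v$, if any, and the indices exceptional for $R_v^+$. Then $|I_v|\le b$.

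   Suppose that $q$ visits a node holding $p_i$. Let $v$ be the first node on the path from the root to that node with $i\in I_v$. Then $q\in R_v$. Also, $i$ is not exceptional for $R_v$, because $R_v$ is either the whole cube or the set $R^+$ of the parent of $v$. Over the choice of $i$ and $H$, the probability of visiting $p_i$ is therefore at most $\frac bN\sum_v\vartheta(R_v)$.

5. *The exponents.* The sum $\sum_v\operatorname{vol}(R_v)$ is the mean number of nodes visited by a uniform query, so its expectation is at most $\mathsf Q$. Combining the preceding steps with the inequalities of Hölder and Jensen gives, for large $N$,
$$
\frac12\ \le\ \frac bN\Big((2N)^{1/s}\,\mathsf S^{1-1/s'}\mathsf Q^{1/s'}+\mathsf S\,\delta\sqrt{2N}\Big).
$$
The second term is negligible. Hence $\frac1s+(1+\rho_u)(1-\frac1{s'})+\frac{\rho_q}{s'}\ge1$, which rearranges to
$$(1+1/t)\rho_q+(1+t)\alpha^2\rho_u\ \ge\ 1-\alpha^2 .$$
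This holds for every $t>0$. The infimum of the left side is $(\sqrt{\rho_q}+\alpha\sqrt{\rho_u})^2$, which contradicts Equation (8). ∎

## 6 Applications in Machine Learning and Data Science

### 6.1 Retrieval with a Learnt DSF

Theorem 4.3 accesses $f$ only through its values. A DSF trained as in [12, Section 7.4] can therefore be used directly, and its depth and width affect only the cost of one evaluation. The same holds for DSFs whose inputs are other polymatroid functions [12, Theorem 5.12], for matroid rank functions, and for entropy functions. Three points of the trade-off are shown below, omitting the factor $N^{\epsilon}\operatorname{poly}(n)$.

| Regime | Space and preprocessing | Query time |
|---|---|---|
| Least space | $N$ | $N^{4(c-1)/c^2}$ |
| Balanced | $N^{1+1/(c-1)}$ | $N^{1/(c-1)}$ |
| Fastest queries | $N^{c^2/(c-2)^2}$ | $1$ |

The radius need not be known in advance. Every non-zero distance lies in $[f(v),nf(v)]$ for some $v\in V$. Structures for $O(n\log n/\epsilon)$ radii, together with an exact lookup on the bits with $f(v)>0$, therefore find a $(1+\epsilon)c$-approximate *nearest* neighbor.

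Codes over a larger finite alphabet are covered as well. Encode each symbol by a block of bits, and use the polymatroid function $A\mapsto f(\{v: A\text{ meets block }v\})$.

### 6.2 What Submodular Hashing Can Represent

Proposition 2.1 shows that DSFs produce metrics arbitrarily far from every Hamming distance. In the worst case over data sets, however, submodularity gains only a constant factor. This extends the expander bound of Linial, London and Rabinovich [21] from modular functions to all polymatroid functions.

**Corollary 6.1 (Distortion of Submodular Hashing).** *Let $K(N)$ be the infimum of the numbers $K$ such that every $N$-point metric $d$ admits a binary code $h$, of any length, and a polymatroid function $f$ with*
$$d(i,j)\le d_f(h(i),h(j))\le K\,d(i,j)\qquad\text{for all }i,j.$$
*Then $K(N)=\Theta(\log N)$.*

*Proof.* Bourgain's theorem [13] embeds every $N$-point metric into $\ell_1$ with distortion $O(\log N)$. This gives the upper bound with $f$ modular.

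For the lower bound, let $d$ be the path metric of a regular expander of constant degree. Apply Corollary 3.2 to the codes of the two ends of a random oriented edge. The left side is at most $K$. The right side is $\Omega(\log N)$, since $1-\lambda$ is bounded below and two independent vertices are at expected distance $\Omega(\log N)$. ∎

## 7 Conclusions and Future Work

We have shown that every submodular Hamming metric supports sublinear near neighbor search at every approximation above two, with the exponents that the Hamming distance has at half that approximation. Reed–Muller matroids show that both the threshold and the exponents are optimal for search trees with short tests. We have also determined the average distortion of these metrics, and the order of the worst-case distortion of submodular hashing.

Three questions remain. First, Theorem 5.3 concerns search trees and does not rule out arbitrary data structures. Second, we do not claim that the hard functions of Section 5 are DSFs, so DSFs alone might admit a better trade-off than Equation (1). Third, our constants and polynomial factors are large, mainly because of the repeated projections onto the base polytope. The embedding of Theorem 3.1 needs only one greedy pass, and it would be useful to know how close to Equation (1) a structure based on greedy vectors can come.
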